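# SHADOWS, SECTIONS AND THE LENGTH OF INTERIOR POINT TRAJECTORIES IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We ask whether the interior of a polytope can be given a Riemannian metric in which steepest ascent is short for every linear objective and every starting point. The theorem of Megiddo and Shub on the Klee-Minty cube suggests a negative answer. We show that the answer is positive. Every polytope with $m$ inequalities carries a smooth metric, independent of the objective, whose trajectories reach relative accuracy $\epsilon$ within length $O(m(F_0+m\log(3/\epsilon)))$. Here length is measured in the local norm of the logarithmic barrier, and $F_0$ is the excess of that barrier at the starting point over its minimum. No polynomial bound holds for Hessian metrics of mirror maps, even if the map is fitted to the polytope. On the $n$-dimensional Klee-Minty cube, every mirror map has a trajectory that passes near $2^{n-1}$ vertices after a warm start of accuracy $2^{-O(n)}$. On the Euclidean ball, every reversible convergent ascent field has exponentially long trajectories. All the results concern continuous trajectories. The metric with short trajectories is an existence result and does not provide an algorithm.

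**1. Introduction.** Megiddo and Shub [MS] proved that a whole class of interior point vector fields imitates the worst behavior of the simplex method. Their fields are reversible, independent of the representation, continuous up to the boundary, and invariant and convergent on faces. Each such field has an orbit passing near all the vertices of the Klee-Minty cube [KM]. The main example is the field of Dikin's linear rescaling (affine scaling) algorithm [D]. Karmarkar's polynomial algorithm [Kar] is not in the class, and one reason is that it is not reversible.

The linear rescaling field is steepest ascent in a particular metric, and steepest ascent in any metric is reversible. So one would like to know whether the long orbits are due to Dikin's metric or to steepest ascent itself. The theorem in [MS] does not decide this. Its proof depends on symmetry and on the behavior on faces, and it does not estimate how close to the boundary the orbit starts. Here we drop these assumptions and take the starting point into account.

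1.1. *The problem and the length of a curve.* We consider the problem

$$\text{Maximize } c^Tx\quad\text{subject to}\quad s_i(x)=1-a_i^Tx\ge 0\quad(i=1,\dots,m),$$

where $x\in R^n$, $n\ge2$, $c\neq0$, the feasible set $P$ is bounded, and $\sum a_i=0$. Any polytope with nonempty interior takes this form when its analytic center is moved to the origin and its inequalities are scaled. A point is *$\epsilon$-optimal* for $c$ if $c^Tx\ge(1-\epsilon)\max_P c^Ty$.

Let $F=-\sum\log s_i$, $g=\nabla F$ and $H=\nabla^2F$. We call $F(x)$ the *depth* of $x$. It vanishes at the center, and it is polynomial in the bit sizes of $x$ and the data. The slacks sum to $m$, so any $m-1$ of them have product less than $e$. Hence

$$e^{-F(x)-1}\le s_i(x)\le m.\tag{1.1}$$

The *length* of a curve is $\int\|\dot x\|_x\,dt$, where $\|u\|_x^2=u^TH(x)u$. This is the usual measure of the number of short steps needed to follow a curve [NT]. We have

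$$\max_i\Big|\frac{d}{dt}\log s_i\Big|\le\|\dot x\|_x\le\sum_i\Big|\frac{d}{dt}\log s_i\Big|,\qquad |\dot F|\le\sqrt m\,\|\dot x\|_x.\tag{1.2}$$

1.2. *Steepest ascent.* A Riemannian metric on the interior of $P$ is specified by its inverse, a positive definite matrix $M(x)$. The metric may depend on $P$ in any way, but not on $c$. Its *trajectories for $c$* are the solutions of $\dot x=M(x)c$. Those for $-c$ are the same curves run backward.

The *cost* of a trajectory is its length, in the sense of §1.1, from its starting point $x^0$ to its first $\epsilon$-optimal point. A family of metrics is *short* if all costs are bounded by one polynomial in $m$, $F(x^0)$ and $\log(1/\epsilon)$.

1.3. *Mirror maps.* A *mirror map* is a $C^2$ function $\phi$ on the interior of $P$, with positive definite Hessian, whose gradient maps the interior onto $R^n$. Examples are self-concordant barriers, the entropy $\sum s_i\log s_i$, and the power barriers. The associated metric has $M=(\nabla^2\phi)^{-1}$, and its trajectories are those of continuous mirror descent [NY, ABB]. The choice $\phi=F$ gives the linear rescaling field.

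Earlier lower bounds concern narrower classes of curves. Central paths can have exponentially many turns, both for the logarithmic barrier [DNT, ABGJ] and for all self-concordant barriers [AGV]. These examples use exponentially many constraints or coefficients of exponential bit size. Exponential regularization paths are known for particular regularizers [GJM]. A *shadow*, that is, a two-dimensional projection of $P$, can have exponentially many vertices [Mu, GHOT]. Recently it was shown that, for suitable polytopes and objectives, all shadow vertex paths from the minimum to the maximum are exponentially long [BX]. We know of no earlier bound, in either direction, for arbitrary metrics.

In §2 we show that every mirror map has trajectories that follow any given shadow. In §3 we apply this to the Klee-Minty cube and conclude that no family of mirror maps is short. In §§4–6 we prove the main result: every polytope has a smooth metric all of whose costs are

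$$O\big(m\,(F(x^0)+m\log(3/\epsilon))\big).$$

This metric makes the trajectories follow planar *sections*, which have at most $m$ edges. In §7 we show that no such metric exists on the ball. Appendix A shows that, for the linear rescaling field, shadows are the only source of long trajectories.

Several ingredients are borrowed. Mirror trajectories are straight lines in Legendre coordinates [BL, ABB]. The shadow in §3 is essentially that of [GHOT]. The direction followed in §5 is a Frank-Wolfe direction [FW], projected along rays in the manner of [R]. The device that selects it is a form of phase locking [Ad]. The effect of fine oscillations on gradient flows has been studied in other settings [Men].

**2. Mirror trajectories follow shadows.** Let $\phi$ be a mirror map. Adding a linear function does not change the metric, so we assume $\nabla\phi(0)=0$. Let $X$ be the inverse of $\nabla\phi$. Along a trajectory for $c$ we have $\frac d{dt}\nabla\phi(x)=c$, so

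$$x(t)=X(\nabla\phi(x^0)+tc).\tag{2.1}$$

In particular, the trajectory for an objective $\ell\ne0$ that starts at the center is $X(t\ell)$. The value $\ell^TX(t\ell)$ increases with $t$. Since $X(t\ell)$ maximizes $t\ell^Tx-\phi(x)$, every interior point $x$ satisfies

$$\ell^TX(t\ell)\ge\ell^Tx-(\phi(x)-\phi(0))/t.$$

Thus the value tends to the maximum.

PROPOSITION 2.1. *Let $\ell^i=w+t_ic$ be nonzero vectors with $t_1<\dots<t_N$, and let $0<\epsilon<1$. For every mirror map there is an index $j$ with the following property. Let $x^0$ be the first $\epsilon$-optimal point on the trajectory for $\ell^j$ from the center. Then the trajectory for $c$ from $x^0$ passes through $\epsilon$-optimal points for $\ell^{j+1},\dots,\ell^N$, and the trajectory for $-c$ passes through $\epsilon$-optimal points for $\ell^{j-1},\dots,\ell^1$.*

PROOF. Let $R_i$ be the first time at which $X(t\ell^i)$ is $\epsilon$-optimal for $\ell^i$. Choose $j$ so that $R=R_j$ is the largest of these times. Then $x^0=X(R\ell^j)$. By monotonicity, $X(R\ell^i)$ is $\epsilon$-optimal for $\ell^i$ for every $i$. Finally $R\ell^i=R\ell^j+R(t_i-t_j)c$, so by (2.1) all these points lie on the trajectory through $x^0$. ∎

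The proof uses nothing about the growth of $\phi$. Whatever its growth, one of the $N$ warm starts is far enough out for all the others.

**3. Mirror trajectories and the Klee-Minty cube.** We use the cube of [MS, §3] with parameter $1/4$:

$$x_{j-1}/4\le x_j\le 1-x_{j-1}/4\qquad(j=1,\dots,n),$$

where $x_0=1$. Within this section we keep these coordinates. Thus a point is $\epsilon$-optimal if its gap is at most $\epsilon$ times the gap at the analytic center.

Each index $j$ has a lower slack and an upper slack, whose sum lies in $[1/2,1]$. A vertex is determined by choosing one of the two to vanish for each $j$. For an objective $\ell$, put

$$r_n=\ell_n,\qquad r_j=\ell_j-|r_{j+1}|/4\quad(j<n).$$

LEMMA 3.1. *Suppose no $r_j$ is zero. Let $\sigma_j$ be the upper slack if $r_j>0$ and the lower slack otherwise, and let $v$ be the vertex at which all the $\sigma_j$ vanish. Then $\ell^T(v-x)=\sum_j|r_j|\sigma_j(x)$.*

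PROOF. In both cases $r_jx_j+|r_j|x_{j-1}/4=\max(r_j,0)-|r_j|\sigma_j(x)$. The sum of the left-hand sides is $\ell^Tx$ plus a constant. ∎

LEMMA 3.2. *Let $c=(0,\dots,0,1)^T$, and let $w_j=8^{j-n}$ for $j<n$ and $w_n=0$. As $t$ runs through the odd multiples of $2^{-n}$ in $(-1,1)$, the optimal vertex of $w+tc$ runs through all $2^n$ vertices. The upper slack of $x_n$ vanishes at this vertex exactly when $t>0$. Moreover, $8^{-n}\le|r_j|\le8^{j-n}$.*

PROOF. We have $r_{n-k}=4^{-k}u_k$, where $u_0=t$ and $u_k=2^{-k}-|u_{k-1}|$. By induction, for $k\le n-1$, the number $u_k$ is an odd multiple of $2^{-n}$ and $|u_k|<2^{-k}$. This gives the bounds, and also $|u_{n-1}|=2^{-n}$. Since $|u_{k-1}|=2^{-k}-u_k$, the signs of the $u_k$ determine $t$. So the $2^n$ values of $t$ give distinct vertices. ∎

Fix $0<\epsilon\le8^{-n}/20$. Call a point *near* a vertex if the $n$ slacks that vanish at the vertex are at most $2\cdot8^n\epsilon$ at the point. These slacks are then at most $1/10$, and the other $n$ are at least $2/5$.

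THEOREM 3.3. *For every mirror map on the cube there are an objective $\ell$, with entries of $O(n)$ bits, and a sign $\pm$ for which the following holds. Let $x^0$ be the first $\epsilon$-optimal point on the trajectory for $\ell$ from the center. Then*

(i) *The trajectory for $\pm x_n$ from $x^0$ passes near all $2^{n-1}$ vertices of a facet.*

(ii) *Its cost is at least $2^{n-1}-1$.*

(iii) *Any polygonal path in the cube that passes near all these vertices has at least $2^{n-2}$ segments.*

PROOF. Apply Proposition 2.1 to the objectives of Lemma 3.2. For each of them, the gap at the center is less than $2$ by Lemma 3.1. Hence an $\epsilon$-optimal point is near the optimal vertex. Choose the sign opposite to that of $t_j$. The trajectory then meets all the values $t_i$ of the other sign, which proves (i).

For the objective $\pm x_n$ we have $|r_j|=4^{j-n}$, and the gap at the center is at most $1$. A point near a nonoptimal vertex has gap at least $4^{1-n}\cdot2/5>\epsilon$. Counting the start, the trajectory is therefore near $2^{n-1}$ distinct vertices before it becomes $\epsilon$-optimal. Between two such visits some slack changes by a factor of at least $4$. Now (1.2) gives (ii).

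Suppose a segment has three points near distinct vertices. The middle point is a convex combination of the outer two, and one of them has weight at least $1/2$. Some slack is at least $2/5$ at that outer point and at most $1/10$ at the middle point, which is impossible. This proves (iii). ∎

COROLLARY 3.4. *No family of mirror maps on the Klee-Minty cubes is short.*

PROOF. Suppose the family is short, and take $\epsilon=8^{-n}/20$. The run from the center to $x^0$ has length polynomial in $n$. By (1.2), $F(x^0)$ is polynomial in $n$. The second run then has polynomial cost, contrary to (ii). ∎

**4. A metric that moves points along rays.** We return to a general polytope in the form of §1.1. For $x\ne0$, convexity gives $x^Tg(x)\ge F(x)>0$. Put

$$q(x)=\frac{g(x)}{x^Tg(x)},\qquad \Pi=\Pi_x=I-x\,q(x)^T.$$

The matrix $\Pi$ projects along the ray through $x$ onto the tangent space of the level set of $F$. Thus $g^T\Pi=0$. By strict convexity,

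$$q(x)^Ty<1\quad\text{whenever } F(y)\le F(x)\text{ and } y\ne x.\tag{4.1}$$

The following curves are the ones we want the trajectories to follow.

LEMMA 4.1. *For any $z\ne0$, every integral curve of the field $W(x)=\Pi_xz$ lies on a level set of $F$. If the level is at most $K$, the curve has length at most $2m(K+1+\log m)$.*

PROOF. The field is tangent to the level sets, and $W(x)$ lies in the span of $x$ and $z$. So a nonconstant integral curve lies on a planar section of a level set, which is a closed convex curve. The field vanishes where this curve meets the line through $0$ and $z$, so the integral curve does not wind around it. Along a closed convex curve each $s_i$ has at most two monotone pieces. The bound follows from (1.1) and (1.2). ∎

If $z$ maximizes $c^Tx$ on the level set, these curves lead to $z$. The difficulty is that $z$ depends on $c$, whereas the metric does not. We shall use the depth as a clock, and let the metric test many candidates for $z$ as the clock advances.

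Let $\lambda=\lambda(F)\in[0,1]$ be smooth, equal to $1$ for $F\le1$ and to $0$ for $F\ge2$. Let $\delta=\delta(F)\in(0,1]$ be smooth. Let $Q(x)$ be smooth and positive semidefinite, and zero for $F\le2$. Our metric has the form

$$M=\lambda H^{-1}+(1-\lambda)\frac{xx^T}{x^Tg}+(1-\lambda)\,\delta\,\Pi\Pi^T+\Pi Q\Pi^T.\tag{4.2}$$

It is smooth. It is positive definite because $\Pi^Tc=c-(c^Tx)q$, so $c^Tx$ and $\Pi^Tc$ cannot both vanish.

The velocity $Mc$ is a sum of four terms, and each has a nonnegative inner product with $c$. The *contribution* of a term $Z$ along an arc is $\int\|Z\|_x\,dt$. The length of the arc is at most the sum of the four contributions. Also,

$$\dot F=\lambda\,g^TH^{-1}c+(1-\lambda)\,c^Tx.\tag{4.3}$$

Since $c^Tx$ increases, it changes sign at most once. In the region $F\ge2$, the depth therefore decreases while $c^Tx<0$ and increases afterward.

LEMMA 4.2. *The function $\delta$ can be chosen so that the following holds for every $Q$ and $c$. On any arc of a trajectory with $F\le K$, the first three terms contribute $O(m(K+m))$, with an absolute constant.*

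PROOF. Write $\|c\|_x^*=(c^TH^{-1}c)^{1/2}$, and let $\Omega$ be the range of $c^Tx$ over $P$.

*First term.* Where $F\le2$, all slacks are at least $e^{-3}$. So the diameter of $P$ in the norm $\|\cdot\|_x$ is at most $2e^3m$, and $\Omega\le2e^3m\|c\|_x^*$. Since $\int\lambda(\|c\|^*_x)^2dt\le\Omega$, the contribution $L_0=\int\lambda\|c\|_x^*dt$ is at most $2e^3m$.

*Second term.* We have $x^Tg=\sum(1/s_i-1)$, and each summand exceeds $-1$. Hence, for $F\ge1$,

$$\|x\|_x\le\sum|1/s_i-1|\le x^Tg+2m\le(2m+1)\,x^Tg.$$

So the contribution is at most $(2m+1)\int(1-\lambda)|c^Tx|\,dt$.

Where $F\le2$ we have $\sum(s_i-1-\log s_i)=F\le2$. This gives $s_i\le5$ and $\sum(s_i-1)^2\le100$. Since $g=\sum a_i(1-s_i)/s_i$, it follows that $\|g\|_x^*\le10$ there. Now integrate (4.3) over each of the two intervals on which $c^Tx$ has constant sign. We obtain

$$\int(1-\lambda)|c^Tx|\,dt\le2K+10L_0.$$

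*Third term.* Scale $c$ to Euclidean norm $|c|=1$. Consider the compact band $j\le F\le j+1$, where $j\ge1$, and let $C_j$ denote constants that depend only on $P$ and $j$. Let $\beta>0$ be small.

While $|c^Tx|\le\beta$ we have $|\Pi^Tc|\ge1/2$. The contribution of the third term is then at most $C_j$ times the resulting increase of $c^Tx$, hence at most $C_j\beta$ in all. While $|c^Tx|\ge\beta$, the first two terms give $c^T\dot x\ge\beta^2/C_j$. The time so spent in the band is at most $C_j/\beta^2$, and the contribution is at most $C_j\beta^{-2}\max\delta$, where the maximum is over the band.

Choose $\beta$, and then the bound on $\delta$, so that the band contributes at most $2^{-j}$. ∎

We now fix $\delta$. For $k\ge3$, let $\Sigma_k=\{F=k\}$. Every objective is a positive multiple of $q(z)$ for exactly one $z\in\Sigma_k$, namely its maximizer on $\Sigma_k$. We say that $c=q(z)$ is *normalized at level $k$*. In that case $\max_{\Sigma_k}c^Tx=c^Tz=1$.

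LEMMA 4.3. *There is a number $b_k>0$, independent of $Q$, with the following property. If $c$ is normalized at level $k$, then a trajectory that passes from depth $k-1$ to depth $k$ arrives with $c^Tx\ge b_k$.*

PROOF. During the passage $0\le\dot F=c^Tx\le1$, so the passage takes time at least $1$. The sum of the first three terms of (4.2) is positive definite. By compactness, $c^T\dot x$ has a positive lower bound on the band, and we take it as $b_k$. ∎

**5. The behavior of the trajectories in a thin layer.** We now construct $Q$ near one level $k\ge3$.

PROPOSITION 5.1. *Let $0<\epsilon<1/2$ and $b>0$. There are a number $\theta\in(0,1)$ and a smooth positive semidefinite matrix function $Q_k$, vanishing outside the layer $k\le F\le k+\theta$, with the following property. Suppose $Q=Q_k$ in the layer and $c$ is normalized at level $k$. Consider any arc of a trajectory that lies in the layer and has $c^Tx\ge0$. Then*

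(i) *The fourth term contributes at most $2m(k+2+\log m)+2$.*

(ii) *If the arc starts at depth $k$ with $c^Tx\ge b$ and ends at depth $k+\theta$, then $c^Tx\ge1-2\epsilon$ at its end.*

The idea is as follows. The layer is divided into *pulses*, each with a target $v\in\Sigma_k$ and a threshold $\kappa>1$. During a pulse, thin parallel slabs advance at unit speed, and motion toward $v$ is possible only inside the slabs. A point that can move faster than the slabs is caught and carried along. A slower point is overtaken and hardly moves. The speeds are arranged so that a point is caught, roughly, when $c^Tv>\kappa\,c^Tx$. At the highest threshold that catches the point, only targets close to the maximizer can do so. We make pulses with higher thresholds last much longer than those with lower ones.

PROOF. Write $\Sigma=\Sigma_k$, $c=q(z)$ and $W(x)=\Pi_xz$. We work in the compact shell $S=\{k\le F\le k+1\}$. There $c^Tx\le2$, because $F(kx/(k+1))\le k$.

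We choose parameters in the order

$$\zeta,\ \gamma,\ \beta,\ \Lambda,\ T,\ \tau,\ \eta,\ \mu,\ \theta.$$

The numbers $\Lambda$ and $T$ are large and the others are small, each in terms of the preceding ones. The letter $C$ denotes constants that depend only on $P$, $k$ and $\epsilon$. Constants $C'$ may also depend on $\zeta$, $\gamma$ and $\beta$. All estimates are uniform in $z$.

*Step 1. The field of one pulse.* For $v\in\Sigma$ and $x\in S$, put

$$u_v(x)=q(v)^T\Pi_xv=1-(q(x)^Tv)(q(v)^Tx).$$

Let $\omega\ge0$ be a smooth function with $\omega(u)=0$ for $u\le\epsilon/4$, with $\omega(u)=1/u$ for $u\ge\epsilon/2$, and with $u\,\omega(u)\le1$. For $\kappa\ge1/(1-\epsilon)$ define

$$B_{v,\kappa}(x)=\frac{\omega(u_v(x))}{\kappa-q(x)^Tv}\,(vv^T+\gamma I).$$

The denominator is at least $\kappa-1$ by (4.1). Where $c^Tx>0$, let

$$D=(c^Tx)(\kappa-q(x)^Tv),\qquad Y=\frac{\Pi B_{v,\kappa}\Pi^Tc}{c^Tx}=\frac{\omega(u_v)}{D}\big((c^T\Pi v)\,\Pi v+\gamma\,\Pi\Pi^Tc\big).$$

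Call a target $v$ *good* if $|v-z|\le\zeta$, and *bad* otherwise. Suppose $v$ is good and $\omega(u_v)\ne0$. Then $c^T\Pi v\ge u_v-C\zeta\ge\epsilon/8$. Take $\gamma\le\zeta$ and put $\alpha_0=\omega(u_v)(c^T\Pi v)/D$. For every good target we obtain

$$Y=\alpha_0(W+\rho),\qquad\alpha_0\ge0,\qquad|\rho|\le C\zeta,\qquad c^TY\ge\epsilon\alpha_0/8.\tag{5.1}$$

For an arbitrary target, the identity $c^T\Pi v=c^Tv-(c^Tx)\,q(x)^Tv$ gives

$$q(v)^TY=u_v\,\omega(u_v)\Big(1+\frac\Delta D\Big),\qquad\Delta=c^Tv+\gamma\xi-\kappa\,c^Tx.\tag{5.2}$$

Here $\xi=q(v)^T\Pi\Pi^Tc/u_v$ if $u_v>\epsilon/4$, and $\xi=0$ otherwise.

Fix $C_0\ge1$, depending only on $P$, $k$ and $\epsilon$, such that

$$|\xi|\le C_0,\qquad c^Tv\ge1-C_0|v-z|,\qquad|u_v-u_z|\le C_0|v-z|.$$

Choose $\gamma$ so small that $C_0\gamma\le\epsilon/10$ and

$$c^Tv\le1-10C_0\gamma\quad\text{for every bad } v.\tag{5.3}$$

This is possible by (4.1) and compactness.

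*Step 2. The definition of $Q_k$.* Let $V\subset\Sigma$ be a finite set such that every point of $\Sigma$ is within distance $\gamma$ of $V$. Take $\beta\le b$. Define thresholds

$$\kappa_j=(1+\gamma)^j/(1-\epsilon)\qquad(j=0,\dots,J),$$

where $J$ is the least index with $\kappa_J\ge1/\beta$.

Divide the interval $[0,T]$ into *cycles* of length $\tau$. Divide each cycle into pulses, one for each pair $(v,j)$ with $v\in V$. The pulse $(v,j)$ has length $\tau p_j$, where $p_j=p_0\Lambda^j$ and $|V|\sum_jp_j=1$.

Let $\chi(t)\in[0,1]$ be smooth, zero near the ends of each pulse, and equal to $1$ on the middle half of each pulse. Let $\psi$ be a smooth function of period $1$ with values in $[0,1]$. We require that $\psi(0)=1$ and that $\psi$ vanish at distance more than $\eta$ from the integers.

For $x$ in the layer, put $t=T(F(x)-k)/\theta$. If $t$ lies in a pulse $(v,j)$, define

$$Q_k(x)=\frac T\theta\;\chi(t)\;\psi\Big(\frac{q(v)^Tx-t}{\mu}\Big)\,B_{v,\kappa_j}(x).$$

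Extended by zero, this is smooth and positive semidefinite.

*Step 3. The part of the arc with $c^Tx\le\beta$.* At each point, $Q_k=\varpi\,(vv^T+\gamma I)$ for some $v\in V$ and some scalar $\varpi\ge0$. The fourth term has norm at most $C\varpi$. For small $\beta$ we have $|\Pi^Tc|\ge1/C$, so $c^T\dot x\ge\gamma\varpi/C$. The total increase of $c^Tx$ on this part is at most $\beta$. The contribution is therefore at most $C\beta/\gamma$, and we choose $\beta$ to make this at most $1$.

*Step 4. Capture and slip.* On the rest of the arc, $\dot F=c^Tx\ge\beta$, so we may use $t$ as the time. In a pulse $(v,j)$ the equation of motion becomes

$$\frac{dx}{dt}=\chi\psi\,Y+E,\qquad E=\frac\theta T\Big(\frac{x}{x^Tg}+\delta\,\frac{\Pi\Pi^Tc}{c^Tx}\Big).\tag{5.4}$$

Here $|Y|\le C'$, $|E|\le C'\theta/T$ and $c^TE\ge0$. We choose $\tau$ so small that $c^Tx$ grows by a factor of at most $1+\gamma$ during a cycle.

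Let $\gamma'\in(0,1]$ be a constant such that $\gamma/D\ge\gamma'$ for all pulses. It depends only on the parameters up to $\beta$. We choose $\theta$ so small that $|q(v)^TE|\le\gamma'/2$. The *phase* $\varphi=q(v)^Tx-t$ satisfies

$$\frac{d\varphi}{dt}=\chi\,\psi(\varphi/\mu)\,q(v)^TY-1+q(v)^TE.\tag{5.5}$$

Put $\alpha=\chi\psi\alpha_0$ during the pulses with good targets in cycles that the arc traverses completely. Put $\alpha=0$ at all other times.

Consider a complete cycle, and let $h$ be the value of $c^Tx$ at its end. Let $j^*$ be the largest index with

$$\kappa_jh\le1-3C_0\gamma,$$

if there is one. Since $\kappa_Jh\ge1$, we have $j^*<J$.

*Capture.* Suppose $j^*$ exists, and take $v\in V$ with $|v-z|\le\gamma$. Throughout the pulse $(v,j^*)$,

$$\Delta\ge(1-C_0\gamma)-C_0\gamma-(1-3C_0\gamma)\ge\gamma.$$

Also $c^Tx\le1/\kappa_0=1-\epsilon$. By (4.1), $u_z\ge1-c^Tx\ge\epsilon$, and hence $u_v\ge\epsilon/2$. So (5.2) gives $q(v)^TY\ge1+\gamma'$.

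On the middle half of the pulse, (5.5) shows that $d\varphi/dt>0$ whenever $\varphi$ is a multiple of $\mu$. Thus $\varphi$ falls by at most $\mu$, and $q(v)^Tx$ rises by at least $\tau p_{j^*}/2-\mu$. The term $E$ accounts for at most $\tau p_{j^*}/4$ of this rise. Take $\mu\le\tau p_0/8$. Since $q(v)^TY\le C\alpha_0$ by (5.1), we obtain

$$\int_{\text{cycle}}\alpha\,dt\ge\tau p_{j^*}/C.\tag{5.6}$$

*Slip.* Let $v$ be bad. Let $j\ge j^*$, or let $j$ be arbitrary if $j^*$ does not exist. Throughout the cycle,

$$\kappa_jc^Tx\ge\frac{1-3C_0\gamma}{(1+\gamma)^2}\ge1-5C_0\gamma.$$

With (5.3) this gives $\Delta\le-\gamma$. So $q(v)^TY\le1-\gamma'$, and (5.5) yields

$$-C'\le d\varphi/dt\le-\gamma'/2.$$

During the pulse the phase therefore sweeps monotonically through an interval of length at most $C'\tau p_j$. Within that interval, $\psi(\varphi/\mu)\ne0$ on a set of measure at most $2\eta(C'\tau p_j+2\mu)$. Hence $\psi\ne0$ for a time of at most $C'\eta\,\tau p_j$. Summed over all such pulses in all cycles,

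$$\int\chi\psi\,|Y|\,dt\le C'\eta T.$$

We choose $\eta$ to make this at most $\zeta$.

*Lower thresholds.* The pulses with $j<j^*$ together last at most $|V|\tau p_{j^*}/(\Lambda-1)$. We choose $\Lambda$ so large that, by (5.6), the integral of $\chi\psi|Y|$ over them is at most $\zeta\int_{\text{cycle}}\alpha\,dt$.

*Step 5. Conclusion.* By (5.1), $d(c^Tx)/dt\ge\epsilon\alpha/8$. Since $0\le c^Tx\le2$,

$$\int\alpha\,dt\le16/\epsilon.\tag{5.7}$$

Write $\chi\psi Y=\alpha W(x)+r$. The remainder $r$ comes from four sources: the errors $\rho$ in (5.1), the slipping pulses, the bad pulses with lower thresholds, and at most two incomplete cycles. The incomplete cycles add at most $C'\tau$ to $\int|r|\,dt$. Also $\int|E|\,dt\le C'\theta$. For small $\tau$ and $\theta$, Step 4 and (5.7) give

$$\int(|r|+|E|)\,dt\le C\zeta.$$

Let $\hat x$ be the integral curve of $W$ with the same initial point as this part of the arc, and let $A(t)=\int^t\alpha$. Both curves lie in $S$, where $W(x)$ and $\|W(x)\|_x$ are Lipschitz. Gronwall's inequality and (5.7) give

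$$|x(t)-\hat x(A(t))|\le C\zeta.$$

Consequently, the contribution of the fourth term is at most

$$\int\alpha\,\|W(x)\|_x\,dt+C\int|r|\,dt\le\operatorname{length}(\hat x)+C\zeta.$$

This $C$ does not depend on any of the parameters, so we may choose $\zeta$ at the outset with $C\zeta\le1$. Lemma 4.1 and Step 3 now prove (i).

For (ii), the arc has $c^Tx\ge b\ge\beta$ and traverses all the cycles. Suppose it ends with $c^Tx\le1-2\epsilon$. Then in every cycle

$$\kappa_0h\le1-\epsilon\le1-3C_0\gamma,$$

so $j^*$ exists. Summing (5.6) gives $\int\alpha\,dt\ge Tp_0/C$. The number $p_0$ was fixed before $T$, and for large $T$ this contradicts (5.7). ∎

**6. Short trajectories on every polytope.** It remains to put the layers together.

THEOREM 6.1. *There is an absolute constant $C$ with the following property. Every polytope $P$ as in §1.1 has a smooth Riemannian metric on its interior such that, for every $c\ne0$, every interior point $x^0$ and every $0<\epsilon<1$, the trajectory for $c$ from $x^0$ reaches an $\epsilon$-optimal point within length*

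$$C\,m\,\big(F(x^0)+m\log(3/\epsilon)\big).$$

PROOF. For each level $k=2m,4m,8m,\dots$, apply Proposition 5.1 with accuracy $\epsilon_k=e^{-k/m}$ and with $b=b_k$ from Lemma 4.3. The layers are disjoint. Let $Q$ be the sum of the $Q_k$, and define $M$ by (4.2).

Let $K$ be the first of these levels that is at least $\max\{F(x^0)+3,\ m\log(3/\epsilon)\}$. Then

$$K=O\big(F(x^0)+m\log(3/\epsilon)\big).$$

On a compact subset of the interior, $c^T\dot x$ has a positive lower bound. So the trajectory leaves every such set. By (4.3) it passes from depth $K-1$ to depth $K$, and then crosses the layer at level $K$, with $c^Tx\ge0$. By Lemma 4.3 and Proposition 5.1(ii), it leaves that layer with

$$c^Tx\ge(1-2\epsilon_K)\max_{\Sigma_K}c^Ty.$$

Let $v$ be an optimal vertex. All the slacks of $(1-\epsilon_K)v$ are at least $\epsilon_K$, so this point has depth at most $K$. Hence the maximum over $\Sigma_K$ is at least $(1-\epsilon_K)c^Tv$. Since $3\epsilon_K\le\epsilon$, the exit point is $\epsilon$-optimal.

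Up to this point $F\le K+1$, so by Lemma 4.2 the first three terms contribute $O(mK)$. By (4.3), each layer is met in at most two arcs, one with $c^Tx\le0$ and one with $c^Tx\ge0$. The first of these, run backward, is an arc of a trajectory for $-c$ on which $(-c)^Tx\ge0$. So Proposition 5.1(i) applies to both. The layer at level $k$ contributes $O(mk)$. The levels double, so all the layers together contribute $O(mK)$. ∎

REMARK 6.2. The metric depends only on $P$, but it oscillates on extremely fine scales. We do not claim that it can be evaluated efficiently, or that Euler steps of reasonable size follow its trajectories. Nor do we claim that its fields have the symmetry and face properties assumed in [MS]. The theorem shows that reversibility, linearity in $c$ and symmetry of the matrix $M(x)$ do not by themselves force long trajectories. We do not know whether a short metric can be comparable to Dikin's within a polynomial factor.

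**7. Reversible vector fields on the ball.** Lemma 4.1 used the fact that $P$ has finitely many inequalities. On a curved body, reversibility alone does force long trajectories.

Consider the open unit ball in $R^n$, $n\ge2$, with the barrier $F=-\log(1-|x|^2)$ and the local norm given by its Hessian:

$$\|u\|_x^2=\frac{2|u|^2}{1-|x|^2}+\frac{4(x^Tu)^2}{(1-|x|^2)^2}.$$

Thus $\|\dot x\|_x\ge|\dot F|$ everywhere, and $\|u\|_x\ge|u|/\sqrt\delta$ wherever $|x|\ge1-\delta$.

THEOREM 7.1. *Let $c$ be a unit vector, and let $Z$ be a locally Lipschitz vector field on the open ball with $c^TZ>0$. Suppose every trajectory of $Z$ converges to $c$ and every trajectory of $-Z$ converges to $-c$. Then for every $0<\delta<1/2$ there is a point $x^0$ with $|x^0|=1-\delta$ such that the trajectory of $Z$ or of $-Z$ from $x^0$ has length at least $1/(2\sqrt\delta)$ before it leaves the region $|c^Tx|\le1/2$.*

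PROOF. For an interior point $y$ with $c^Ty=0$, let $\Gamma_y$ be the arc of the trajectory through $y$ on which $|c^Tx|\le1/2$. Parametrized by $c^Tx$, this arc depends continuously on $y$. So $f(y)=\min\{|x|:x\in\Gamma_y\}$ is continuous, and $f(0)=0$.

Suppose $f(y)=1-\delta$ for some $y$, and let $x^0$ attain the minimum. In one of the two directions from $x^0$, the value $c^Tx$ changes by at least $1/2$ along $\Gamma_y$. The whole arc lies in $|x|\ge1-\delta$, so that part has length at least $1/(2\sqrt\delta)$.

Otherwise $f(y)<1-\delta$ for all $y$, by connectedness. Choose $y$ with $F(y)\ge\log(1/\delta)+1/\sqrt\delta$. Then $\Gamma_y$ contains a point $x^0$ with $|x^0|=1-\delta$, and $F(x^0)\le\log(1/\delta)$. The arc between $x^0$ and $y$ has length at least $F(y)-F(x^0)\ge1/\sqrt\delta$. ∎

The theorem applies to every locally Lipschitz metric whose trajectories converge to the optimum. The length it provides is exponential in the depth of the starting point, already for accuracy $1/2$. So Theorem 6.1 does not extend to second-order cone constraints.

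**Appendix A. Linear rescaling trajectories are bounded by shadows.** For $\phi=F$, Proposition 2.1 has a converse. A related comparison between the central path and shadow vertex paths appears in [ADLNV].

PROPOSITION A.1. *Let $N$ be the number of linear pieces of the function $t\mapsto\max_{v\in P}(g(x^0)+tc)^Tv$ on $t\ge0$. The linear rescaling trajectory from $x^0$ has cost*

$$O\big(N\sqrt m\,(F(x^0)+\log(m/\epsilon))\big).$$

PROOF. Scale $c$ so that its maximum over $P$ is $1$. By (1.1) we have $-P\subset(m-1)P$, so the range of $c^Tx$ is at most $m$. Put $y(t)=g(x(t))=g(x^0)+tc$. For every $v\in P$,

$$y(t)^T(v-x(t))=\sum_i\big(1-s_i(v)/s_i(x(t))\big)\le m.\tag{A.1}$$

By (1.1), $|g(x^0)^T(v-x)|\le2me^{F(x^0)+1}$ for all $v,x\in P$. So $x(t)$ is $\epsilon$-optimal by the time $T=7me^{F(x^0)}/\epsilon$.

Since $\|\dot x\|_x^2=c^T\dot x$, the Cauchy-Schwarz inequality bounds the length over $[t_1,t_2]$ by

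$$\big((t_2-t_1)\;c^T(x(t_2)-x(t_1))\big)^{1/2}.\tag{A.2}$$

Divide $[0,T]$ into at most $N$ intervals, on each of which a single vertex $v$ maximizes $y(t)$. For $t$ and $t'$ in one interval, $y(t')^T(v-x(t))\ge0$. Subtracting this from (A.1) gives

$$(t-t')\,c^T(v-x(t))\le m.$$

Hence $|c^T(v-x(t))|\le m/r$ whenever $t$ is at distance at least $r$ from both ends of the interval.

By (A.2), a subinterval of duration at most $r$, at distance at least $r$ from both ends, has length at most $\sqrt{2m}$. A subinterval of duration at most $1$ has length at most $\sqrt m$. Each of the $N$ intervals is covered by $O(\log T)$ subintervals of these two kinds. ∎

For $x^0=0$ we have $N=1$. So for the logarithmic barrier, the warm start in Theorem 3.3 with $\epsilon=8^{-n}/20$ has depth $O(n^2)$.

**References**

[Ad] Adler, R. (1946). A Study of Locking Phenomena in Oscillators. *Proc. IRE* **34** 351–357.

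[ABGJ] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018). Log-Barrier Interior Point Methods Are Not Strongly Polynomial. *SIAM J. Appl. Algebra Geom.* **2** 140–178.

[ADLNV] Allamigeon, X., Dadush, D., Loho, G., Natura, B. and Végh, L. A. (2022). Interior Point Methods Are Not Worse than Simplex. arXiv:2206.08810.

[AGV] Allamigeon, X., Gaubert, S. and Vandame, N. (2022). No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial. arXiv:2201.02186.

[ABB] Alvarez, F., Bolte, J. and Brahic, O. (2004). Hessian Riemannian Gradient Flows in Convex Programming. *SIAM J. Control Optim.* **43** 477–501.

[BL] Bayer, D. A. and Lagarias, J. C. (1989). The Nonlinear Geometry of Linear Programming. II. Legendre Transform Coordinates and Central Trajectories. *Trans. Amer. Math. Soc.* **314** 527–581.

[BX] Black, A. E. and Xue, L. (2026). Any Proof of Polynomial Hirsch Must Be Completely Incoherent. arXiv:2607.11628.

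[DNT] Deza, A., Nematollahi, E. and Terlaky, T. (2008). How Good Are Interior Point Methods? Klee-Minty Cubes Tighten Iteration-Complexity Bounds. *Math. Programming* **113** 1–14.

[D] Dikin, I. I. (1967). Iterative Solution of Problems of Linear and Quadratic Programming. *Soviet Math. Dokl.* **8** 674–675.

[FW] Frank, M. and Wolfe, P. (1956). An Algorithm for Quadratic Programming. *Naval Res. Logist. Quart.* **3** 95–110.

[GHOT] Gärtner, B., Helbling, C., Ota, Y. and Takahashi, T. (2013). Large Shadows from Sparse Inequalities. arXiv:1308.2495.

[GJM] Gärtner, B., Jaggi, M. and Maria, C. (2012). An Exponential Lower Bound on the Complexity of Regularization Paths. *J. Comput. Geom.* **3** 168–195.

[Kar] Karmarkar, N. (1984). A New Polynomial-Time Algorithm for Linear Programming. *Combinatorica* **4** 373–395.

[KM] Klee, V. and Minty, G. J. (1972). How Good Is the Simplex Algorithm? In *Inequalities III*, Academic Press, New York, 159–175.

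[MS] Megiddo, N. and Shub, M. (1989). Boundary Behavior of Interior Point Algorithms in Linear Programming. *Math. Oper. Res.* **14** 97–146.

[Men] Menon, G. (2002). Gradient Systems with Wiggly Energies and Related Averaging Problems. *Arch. Rational Mech. Anal.* **162** 193–246.

[Mu] Murty, K. G. (1980). Computational Complexity of Parametric Linear Programming. *Math. Programming* **19** 213–219.

[NY] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

[NT] Nesterov, Yu. E. and Todd, M. J. (2002). On the Riemannian Geometry Defined by Self-Concordant Barriers and Interior-Point Methods. *Found. Comput. Math.* **2** 333–361.

[R] Renegar, J. (2016). "Efficient" Subgradient Methods for General Convex Optimization. *SIAM J. Optim.* **26** 2649–2676.
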